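Claude

*Autonomous unpublished manuscript*

Research Article

# Over-Relaxation of the Proximal Point Algorithm in $q$-Uniformly Smooth Banach Spaces: Cycles Near Hilbert Space and the Sharp Exponent for $q<2$

This paper proves two results on the exact proximal point algorithm for an m-accretive mapping $M$, with constant step $\rho$ and constant relaxation parameter $a$. (1) There is a uniformly convex norm on $\ell_2$, arbitrarily close to the Hilbert norm and $q$-uniformly smooth for every $q<2$, in which no over-relaxation is safe: for each $a>1$, some Lipschitz strongly accretive mapping produces periodic orbits arbitrarily near its zero. (2) If $1<q<2$ and $M^{-1}$ is Lipschitz continuous at $0$ with constant $u$, then the largest safe value of $a-1$ in a $q$-uniformly smooth space has worst-case order $(\rho/u)^{2/q-1}$ as $u/\rho\to\infty$. This order is attained in one fixed space. For $q=2$ our bounds differ by a factor of order $\sqrt{\log(u/\rho)}$.

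## 1. Introduction

The proximal point algorithm for the inclusion $0\in M(x)$ is often used in the over-relaxed form
$$x_{n+1}=(1-a)x_n+a(I+\rho M)^{-1}(x_n),\qquad a\ge1,\ \rho>0. \tag{1.1}$$
In Hilbert spaces, Rockafellar [1] proved linear convergence for $a=1$ when $M^{-1}$ is Lipschitz continuous at $0$ with a constant $u$. Eckstein and Bertsekas [2] proved weak convergence for $a<2$. With $\kappa=u/\rho$, Tao and Yuan [3] found the optimal factor $(1-a(2-a)/(1+\kappa^2))^{1/2}$ for $1\le a<2$; see also Gu and Yang [4]. Thus the admissible range of $a$ does not depend on $\kappa$.

Following Verma [5], Pan, Li and Xu [6] extended the over-relaxed algorithm to $(A,\eta)$-accretive mappings in $q$-uniformly smooth Banach spaces. Their theorem assumes an inequality [6, (3.22)] that links $a$, $u$, $\rho$ and the smoothness constant $c_q$. For a general m-accretive mapping and $a=1$, it reads $(c_q-q+1)\kappa^q<1$. This raises the question of which restrictions are really needed in such spaces.

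Iteration (1.1) is the $\theta$-method with $\theta=1/a$, and for $a>1$ it need not be nonexpansive in a non-Euclidean norm; see Spijker [7], and Davydov et al. [8] for estimates when $a=2$. Expansion in one step does not imply divergence, however, because the same mapping must be used at every step. We know of no published example of divergence for $a$ arbitrarily near $1$ in a fixed uniformly smooth space.

In Section 3 we construct such examples, even in spaces whose modulus of smoothness exceeds $t^2$ by an arbitrarily slowly growing factor. In Section 4 we prove a matching convergence theorem. For $1<q<2$ and large $\kappa$, worst-case convergence is decided, up to constants, by the size of
$$c_q\,(a-1)^q\,\kappa^{2-q}.$$
Prescribing a cycle and fitting a mapping to it is a familiar device in Euclidean optimization [9]; here the norm must be built as well. The convergence proof uses the two-index estimates introduced by Crandall and Liggett [10] and Kobayashi [11]; compare also [12].

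## 2. Preliminaries

Let $X$ be a real Banach space with modulus of smoothness
$$\varrho_X(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=t\}.$$
For $1<q\le2$, the space is *$q$-uniformly smooth* if $\varrho_X(t)=O(t^q)$. We write $J_q$ for the generalized duality mapping, that is, the derivative of $\|\cdot\|^q/q$.

**Lemma 2.1** (see [13]). *A uniformly smooth space is $q$-uniformly smooth if and only if, for some constant $c_q$ and all $x,y$,*
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q. \tag{2.1}$$

Taking $x=0$ shows that $c_q\ge1$.

*Definition 2.2.* Let $X$ be smooth. A mapping $M:X\to2^X$ is

(i) *m-accretive* if $\langle v-v',J_q(y-y')\rangle\ge0$ whenever $v\in M(y)$ and $v'\in M(y')$, and $I+\rho M$ is onto for every $\rho>0$;

(ii) *of contractive type* if $M=\Lambda(I-U)$, where $\Lambda>0$ and $U:X\to X$ is a strict contraction.

The resolvents of an m-accretive mapping are nonexpansive. A mapping of contractive type is Lipschitz and strongly accretive. By the contraction principle, it is m-accretive and has exactly one zero.

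*Definition 2.3.* Let $0\in M(x^*)$ and $0<t_0\le\infty$. The inverse $M^{-1}$ is *$(u,t_0)$-Lipschitz continuous at $0$* if $\|y-x^*\|\le u\|w\|$ whenever $w\in M(y)$ and $\|w\|\le t_0$. Iteration (1.1) *has arbitrarily small cycles* if every neighborhood of $x^*$ contains a nonconstant periodic sequence satisfying (1.1).

For a norm $\|\cdot\|$ we put
$$D(x,y)=\tfrac12(\|x+y\|^2+\|x-y\|^2)-\|x\|^2\ \ge0.$$
This quantity is additive over $\ell_2$-sums.

## 3. Cycles of the Over-Relaxed Proximal Point Algorithm

This section builds the examples. We start with a slow rotation of a plane, which the algorithm damps slightly. The rotation switches on further coordinates, one after another. Each of them overshoots because $a>1$, and the overshoot is fed back to the plane to cancel the damping. The norm is chosen so that both the switching and the feedback are nonexpansive.

Let $\varepsilon,b_0\in(0,1]$, let $N$ be a positive multiple of $8$, and put
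$$\theta=\frac{2\pi}N,\qquad r=10^{-8}(\varepsilon b_0)^2,\qquad \tau=\frac{10^5\,\theta}{\varepsilon b_0}. \tag{3.1}$$
We always require $\tau\le1$, so that $\theta\le10^{-5}$. Numerical constants have not been optimized.

Regard $\mathbb C$ as the Euclidean plane, and set
$$\omega=e^{i\theta},\qquad \xi=e^{7\pi i/12},\qquad \nu_d=e^{i\pi d/4},\qquad \lambda_d(w)=\langle w,\nu_d\rangle\quad(d=0,\dots,7).$$
Let $\mathcal I$ consist of the pairs $\alpha=(d,k)$, $k\in\mathbb Z/N\mathbb Z$, for which the angle between $\nu_d$ and $\xi\omega^k$ is less than $\pi/4$. Write $\nu_\alpha=\nu_d$ and $\lambda_\alpha=\lambda_d$. Decomposition along the neighboring directions gives
$$\xi\omega^k=\sum_{d:\,(d,k)\in\mathcal I}g_{d,k}\,\nu_d,\qquad 0<g_{d,k}\le1. \tag{3.2}$$

Let $|\cdot|$ be the Euclidean norm on $\mathbb C\times\mathbb R^{\mathcal I}$, whose points are written $x=(w,z)$. Consider the ellipsoids
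$$B_0=\{|w|^2+|z|^2/r\le1\},\qquad B_1=\{(1+\tau^2)|x|^2\le1\},$$
and the shears
$$T_s(w,z)=\big(w,(z_\alpha+s_\alpha\lambda_\alpha(w))_\alpha\big),\qquad s_\alpha\ge0,\quad \sum_\alpha s_\alpha\le\varepsilon. \tag{3.3}$$
Let $\|\cdot\|_B$ be the norm with unit ball $B=\operatorname{conv}\bigcup_sT_s(B_0\cup B_1)$. The *block* $Y(\varepsilon,b_0,N)$ is $\mathbb C\times\mathbb R^{\mathcal I}$ with the norm
$$\|x\|^2=\|x\|_B^2+\theta^2|x|^2/4.$$

**Lemma 3.1.** *In every block,*
$$\frac{|x|}{1+\varepsilon}\le\|x\|\le\Big(1+\frac\tau2\Big)|x|,\qquad \|x\|_B\le\|x\|\le\Big(1+\frac{\theta^2}2\Big)\|x\|_B, \tag{3.4}$$
$$\frac{\theta^2}9\|y\|^2\le D(x,y)\le49\|y\|^2+16\min\{\|y\|^2/r,\ \tau\|x\|\|y\|\}. \tag{3.5}$$

*Proof.* The Euclidean operator norms of $T_s$ and $T_s^{-1}$ are at most $1+\varepsilon$. Hence $|x|/(1+\varepsilon)\le\|x\|_B\le\sqrt{1+\tau^2}\,|x|$, which gives (3.4). The Euclidean term of the norm gives the lower bound in (3.5).

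For the upper bound, first let $x=T_sx'$ with $x'\in B_0\cup B_1$. Put $y'=T_s^{-1}y$, so that $|y'|\le4\|y\|_B$, and let
$$f(y)=\tfrac12(\|x+y\|_B^2+\|x-y\|_B^2)-1.$$
The parallelogram law for an ellipsoid $B_0$ or $B_1$ containing $x'$ gives $f(y)\le|y'|^2/r$. Since $T_sB_1\subset B$ and $|x'|\le1$, we also have
$$f(y)\le(1+\tau^2)(1+|y'|^2)-1\le\tau^2+2|y'|^2.$$
Thus $f(y)\le3|y'|^2$ when $|y'|\ge\tau$. As $f$ is convex and $f(0)\le0$, it follows that $f(y)\le3\tau|y'|$ when $|y'|\le\tau$. Consequently,
$$f(y)\le48\|y\|_B^2+16\min\{\|y\|_B^2/r,\ \tau\|y\|_B\}.$$
By convexity in $x$, this holds for all $x\in B$. Homogeneity and addition of the Euclidean term give (3.5). $\square$

The next lemma describes a single overshooting coordinate.

**Lemma 3.2.** *Let $0<b\le1$. There is a nondecreasing Lipschitz function $\beta:\mathbb R\to\mathbb R$ with $\beta(0)=0$ and the following property. Let $\ell\ge1$ be an integer with $2\ell+5\le N$, and define an $N$-periodic sequence by*
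$$p_0=\frac b2,\quad p_1=\frac{b(1-b)}6,\quad p_j=0\ \ (2\le j\le2\ell+2),\quad p_j=-1\ \ (2\ell+3\le j\le N-1).$$
*Then $Y_j=p_{j+1}+bp_j$ and $V_j=p_j-p_{j+1}$ satisfy*
$$V_j=Y_j+\beta(Y_j)+\begin{cases}0,&-1\le j\le2\ell+1,\\3,&2\ell+2\le j\le N-2.\end{cases} \tag{3.6}$$
*Moreover, $Y_0=b(1+2b)/6$, and $Y_j\le Y_0/4$ for $j\not\equiv0\pmod N$.*

*Proof.* Equation (3.6) prescribes the last column of the following table.

| $j$ | $Y_j$ | $V_j$ | $\beta(Y_j)$ |
|---|---|---|---|
| $2\ell+3,\dots,N-2$ | $-1-b$ | $0$ | $b-2$ |
| $2\ell+2$ | $-1$ | $1$ | $-1$ |
| $-1$ | $-b/2$ | $-1-b/2$ | $-1$ |
| $2,\dots,2\ell+1$ | $0$ | $0$ | $0$ |
| $1$ | $b^2(1-b)/6$ | $b(1-b)/6$ | $b(1-b)^2/6$ |
| $0$ | $b(1+2b)/6$ | $b(2+b)/6$ | $b(1-b)/6$ |

The last column is nondecreasing. The second is strictly increasing, except that the fourth and fifth rows have identical entries when $b=1$. Interpolate linearly and extend by constants. The final assertion follows from $4b(1-b)\le1+2b$. $\square$

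**Lemma 3.3.** *Let $b=a-1\in[b_0,1]$. On $Y(\varepsilon,b_0,N)$ there is a mapping $M$ of contractive type, with zero $x^*$, such that (1.1) with $\rho=1$ has a nonconstant $N$-periodic orbit and*
$$\|x-x^*\|\le10N\|M(x)\|\quad\text{for all }x. \tag{3.7}$$

*Proof.* Put $\gamma=12\theta^2$, $\sigma=\varepsilon\theta/72$ and $\mu=4\gamma/(\sigma Y_0)$. Since $Y_0\ge b_0/6$, (3.1) gives
$$\mu\le\frac{20736\,\theta}{\varepsilon b_0}\le\frac\tau4,\qquad r\mu^2\le\frac{100\,\theta^2}{16}\le\gamma. \tag{3.8}$$

*Step 1: the rotation.* Let $\zeta=(\omega+b)/(2\omega+b-1)$. Direct calculation gives
$$\zeta^{-1}=1+\frac{\omega-1}{\omega+b},\quad |\zeta|^{-2}=1+\frac{(4-2b)(1-\cos\theta)}{|\omega+b|^2},\quad \operatorname{Im}\zeta^{-1}=\frac{(1+b)\sin\theta}{|\omega+b|^2}.$$
As $1\le|\omega+b|\le1+b$, we obtain
$$1-2\theta^2\le|\zeta|^2\le1,\qquad |\zeta-1|\le\theta,\qquad \operatorname{Im}\zeta\le-0.49\,\theta.$$
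The first two bounds imply $\operatorname{Re}\zeta\ge1-\frac32\theta^2$. Since $\operatorname{Re}\xi<-1/4$ and $\operatorname{Im}\xi>0$, the number $\chi=(\zeta-\gamma\xi)^{-1}$ satisfies
$$|\chi|\le1-\theta^2,\qquad |\operatorname{Im}\chi|\ge\theta|\chi|/3. \tag{3.9}$$

*Step 2: the switching.* For $\alpha=(d,k)\in\mathcal I$, write $\omega^k=\nu_d\omega^{-\ell}$, where $\ell=\ell_\alpha$ is an integer with $\pi/3<\ell\theta<5\pi/6$. Define
$$\varphi_\alpha(w)=\begin{cases}-3\sigma,&\lambda_d(w)\le\cos((\ell+2)\theta),\\0,&\lambda_d(w)\ge\cos((\ell+1)\theta),\end{cases}$$
and let $\varphi_\alpha$ be affine in $\lambda_d(w)$ in between.

Each transition interval has length at least $\theta/3$, so the slope on it is at most $\varepsilon/8$. For fixed $d$, these intervals have disjoint interiors. Hence $\Gamma(w)=(w,(\varphi_\alpha(w))_\alpha)$ satisfies
$$\Gamma(w)-\Gamma(w')=T_s(w-w',0) \tag{3.10}$$
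for some $s$ as in (3.3), depending on $w$ and $w'$. Since $T_sB_0\subset B$, we get $\|\Gamma(w)-\Gamma(w')\|_B\le|w-w'|$.

*Step 3: the feedback.* For $x=(w,z)$, define
$$\psi_d(x)=\max\Big\{0,\ \max_{k:\,(d,k)\in\mathcal I}\big[\mu z_{d,k}+\gamma\big(\lambda_d(w-\zeta\omega^k)+g_{d,k}-4\big)\big]\Big\}, \tag{3.11}$$
$$h(x)=w-\sum_d\psi_d(x)\nu_d.$$
We claim that $|h(x)-h(x')|\le\|x-x'\|_B$. Each $\psi_d$ is piecewise affine along the segment from $x'$ to $x$. Therefore $h(x)-h(x')=H(x-x')$, where
$$H(w,z)=w-\sum_\alpha m_\alpha\big(\mu z_\alpha+\gamma\lambda_\alpha(w)\big)\nu_\alpha,\qquad 0\le m_\alpha\le1,\quad\sum_\alpha m_\alpha\le8.$$
It suffices to show that $|HT_s(w,z)|\le1$ on $B_0\cup B_1$. We have
$$HT_s(w,z)=(I-W)w-\mu\sum_\alpha m_\alpha z_\alpha\nu_\alpha,\qquad W=\sum_\alpha m_\alpha(\gamma+\mu s_\alpha)\,\nu_\alpha\otimes\nu_\alpha.$$
The matrix $W$ is positive semidefinite because $s_\alpha\ge0$, and its trace is at most $8\gamma+\mu\le1$.

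Fix a unit vector $e\in\mathbb C$ and put $\Sigma=\sum_\alpha m_\alpha\lambda_\alpha(e)^2\le8$. Then $\langle e,HT_s(w,z)\rangle=\langle e_1,w\rangle+\langle e_2,z\rangle$, where
$$|e_1|^2=|(I-W)e|^2\le1-\langle We,e\rangle\le1-\gamma\Sigma,\qquad |e_2|^2\le\mu^2\Sigma.$$
By (3.8), $|e_1|^2+r|e_2|^2\le1$ and $|e_1|^2+|e_2|^2\le1+\tau^2$. So this functional is at most $1$ on both $B_0$ and $B_1$, which proves the claim.

*Step 4: the mapping.* Let $\Pi$ be the Euclidean projection of $\mathbb C$ onto the closed unit disc, and set
$$G(x)=\Pi(\chi h(x)),\qquad Q(w,z)=\big(0,(\sigma\beta(z_\alpha/\sigma))_\alpha\big),\qquad M=I-\Gamma\circ G+Q.$$
By Steps 1–3, $\Gamma\circ G$ is $(1-\theta^2)$-Lipschitz for $\|\cdot\|_B$. By (3.4), it is a strict contraction for $\|\cdot\|$.

Let $\Lambda>0$ be a Lipschitz constant of $\beta$. An increment of $I-Q/\Lambda$ is obtained from the increment of its argument by multiplying the $z$-coordinates by numbers $\delta_\alpha\in[0,1]$. Such a multiplication sends $T_sB_j$ into $T_{(\delta_\alpha s_\alpha)}B_j$ for $j=0,1$. It therefore increases neither $\|\cdot\|_B$ nor $|\cdot|$, and $I-Q/\Lambda$ is nonexpansive. Hence
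$$M=(1+\Lambda)(I-U),\qquad U=\frac{\Gamma\circ G+\Lambda(I-Q/\Lambda)}{1+\Lambda}, \tag{3.12}$$
where $U$ is a strict contraction.

*Step 5: the cycle.* Let $p^\alpha$ be the sequence of Lemma 3.2 with $\ell=\ell_\alpha$, and define
$$P_n=\Big(\frac{\omega^n}{2\omega+b-1},\ (\sigma p^\alpha_{n-k})_{\alpha=(d,k)}\Big),\qquad y_n=P_{n+1}+bP_n,\qquad v_n=P_n-P_{n+1}.$$
The first components of $y_n$ and $y_n-v_n$ are $\zeta\omega^n$ and $\omega^n$, respectively.

Evaluate the square bracket in (3.11) at $y_n$. For $k\equiv n$ it equals $\gamma g_{d,n}$. For $k\not\equiv n$ it is at most $\gamma+\gamma(2+1-4)=0$, by Lemma 3.2. Hence (3.2) gives $h(y_n)=(\zeta-\gamma\xi)\omega^n$, and so $G(y_n)=\omega^n$.

Next, $\lambda_d(\omega^{k+j})=\cos((j-\ell)\theta)$. Thus $\varphi_\alpha(\omega^{k+j})$ equals $0$ for $-1\le j\le2\ell+1$, and equals $-3\sigma$ for $2\ell+2\le j\le N-2$. Together with (3.6), this shows that $M(y_n)=v_n$. Finally,
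$$aP_n=y_n+v_n,\qquad aP_{n+1}=y_n-bv_n,$$
so $x_n=aP_n$ is a nonconstant $N$-periodic solution of (1.1).

*Step 6: the inverse.* Let $x=(w,z)$ and $R=|M(x)|$. If $z_\alpha>0$, then the $\alpha$-coordinate of $M(x)$ is at least $z_\alpha$. Hence $z_\alpha\le R$ for every $\alpha$.

If $|w|>2$, then $R\ge|w-G(x)|\ge|w|/2$. If $|w|\le2$, then (3.11) gives $\psi_d(x)\le\mu R$, so $|h(x)-w|\le2R$. As $\Pi(\chi w)$ is a real multiple of $\chi w$, (3.9) yields
$$R\ge|w-\Pi(\chi w)|-2R\ge\theta|w|/3-2R.$$
In both cases $|w|\le9R/\theta$. In particular, $x^*=(0,z^*)$ and $G(x^*)=0$.

Monotonicity of $\beta$ and (3.10) now give $|z-z^*|\le R+\varepsilon|G(x)|\le2R+|w|$. Therefore $|x-x^*|\le19R/\theta$. By (3.4), $\|x-x^*\|\le57\|M(x)\|/\theta$, which implies (3.7). $\square$

By (3.4), an $\ell_2$-sum of a sequence of blocks is $\ell_2$ with an equivalent norm.

**Lemma 3.4.** *Let $X$ be such a sum, in which $Y(\varepsilon,b_0,N)$ occurs infinitely often. Let $b_0\le a-1\le1$ and $\rho>0$. Then some mapping $M$ of contractive type on $X$ has a $(10N\rho,\infty)$-Lipschitz continuous inverse at $0$, and (1.1) has arbitrarily small cycles.*

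*Proof.* Take $M_0$, $x^*$ and $(x_n)$ from Lemma 3.3. On the $j$th copy of the given block put $\rho M(x)=j^{-1}M_0(x^*+jx)$, and on all other blocks put $\rho M=I$. By (3.12), the components of $I-\rho M/(1+\Lambda)$ fix $0$ and have a common Lipschitz constant below $1$. So $M$ is of contractive type on $X$. Summing the squares in (3.7) gives $\|x\|\le10N\rho\|M(x)\|$. The $j$th copy contains the cycle $(x_n-x^*)/j$. $\square$

**Theorem 3.5.** *Let $0<\delta\le1$, and let $\Phi:(0,1]\to[1,\infty)$ tend to infinity at $0$. There is a norm on $\ell_2$ such that the resulting space $X$ has the following properties:*

(i) *$(1+\delta)^{-1}|x|\le\|x\|\le(1+\delta)|x|$, where $|\cdot|$ is the Hilbert norm;*

(ii) *$\varrho_X(t)\le41t^2\Phi(t)$ for $0<t\le1$, and $X$ is $q$-uniformly smooth for every $q\in(1,2)$;*

(iii) *$X$ is uniformly convex;*

(iv) *for every $a>1$ and $\rho>0$, there is a Lipschitz, strongly accretive, m-accretive mapping $M:X\to X$ for which (1.1) has arbitrarily small cycles.*

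*Proof.* We may assume that $\Phi(t)\le\log(e/t)$, so that the first assertion of (ii) implies the second. For $k\ge1$ put $\varepsilon_k=2^{-k}\delta$, and consider the block $Y(\varepsilon_k,\varepsilon_k,N_k)$ with parameters $\theta_k,r_k,\tau_k$. Since $r_k$ does not depend on $N_k$, we can choose the $N_k$ so large that $\tau_k$ decreases strictly, $\tau_k\le\varepsilon_k$, and $\Phi\ge1/r_k$ on $(0,\tau_k]$. Let $X$ be the $\ell_2$-sum of infinitely many copies of each of these blocks. Then (i) follows from (3.4).

Let $\|x\|=1$ and $\|y\|=t\in(\tau_{k+1},\tau_k]$. In (3.5), use the first entry of the minimum for blocks of index at most $k$, and the second entry for the others. The Cauchy–Schwarz inequality gives
$$D(x,y)\le49t^2+16t^2/r_k+16\tau_{k+1}t\le81t^2\Phi(t).$$
For $t>\tau_1$, use the second entry throughout. Since $\frac12(\|x+y\|+\|x-y\|)\le1+D(x,y)/2$, (ii) follows.

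For (iii), suppose that $\|x\pm y\|\le1$ and $\|y\|\ge t>0$. Then $\|x\|^2\le1-D(x,y)$, so it suffices to bound $D(x,y)$ below in terms of $t$. On a block of index $k$, (3.4) and the parallelogram law give
$$D(x',y')\ge\|y'\|^2-4\varepsilon_k(\|x'\|^2+\|y'\|^2).$$
Choose $k_0$ with $32\varepsilon_{k_0}\le t^2$. If the blocks of index at least $k_0$ carry at least half of $\|y\|^2$, then $D(x,y)\ge t^2/4$. Otherwise (3.5) gives $D(x,y)\ge t^2\min_{k<k_0}\theta_k^2/18$.

For $1<a\le2$, (iv) is Lemma 3.4 applied to a block with $\varepsilon_k\le a-1$. For $a>2$, take $\rho M=2I/(a-2)$, which gives $x_{n+1}=-x_n$. $\square$

**Theorem 3.6.** *Let $1<q\le2$ and $c\ge200$. There is a $q$-uniformly smooth renorming $X$ of $\ell_2$ that satisfies (2.1) with $c_q=c$ and has the following property. Whenever $1<a\le2$, $\rho>0$ and*
$$c\,(a-1)^q\kappa^{2-q}\ge10^{13},\qquad (a-1)\kappa\ge10^{13}, \tag{3.13}$$
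*there is a mapping $M$ of contractive type on $X$ such that $M^{-1}$ is $(\kappa\rho,\infty)$-Lipschitz continuous at $0$ and (1.1) has arbitrarily small cycles.*

*Proof.* Consider all blocks with $\varepsilon=1$, $b_0\in\{1,\frac12,\frac14,\dots\}$ and
$$r^{1-q}\tau^{2-q}=10^{3q+2}\,\theta^{2-q}b_0^{-q}\le c/64. \tag{3.14}$$
Given (3.13), choose such a number $b_0$ in $((a-1)/2,a-1]$, and let $N$ be the largest multiple of $8$ with $10N\le\kappa$. Then $\theta\le70/\kappa$, so $\tau\le1$. The left side of (3.14) is at most
$$2.8\cdot10^{10}\,(a-1)^{-q}\kappa^{q-2}\le c/64.$$
So this block belongs to our family. (If the family is empty, (3.13) never holds, and $X=\ell_2$ will do.)

Let $X$ be the $\ell_2$-sum of infinitely many copies of each block in the family. Lemma 3.4 supplies $M$, and it remains to check smoothness. The minimum in (3.5) is at most $r^{1-q}\tau^{2-q}\|x\|^{2-q}\|y\|^q$. By Hölder's inequality, for $x,y\in X$ with $\|y\|\le\|x\|$,
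$$D(x,y)\le K\|x\|^{2-q}\|y\|^q,\qquad K=49+c/4.$$
Since $q\le2$, this implies
$$\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2K\|y\|^q.$$
The same inequality is trivial for $\|y\|\ge\|x\|$. Thus $X$ is $q$-uniformly smooth. Subtracting $\|x-y\|^q\ge\|x\|^q-q\langle y,J_q(x)\rangle$ gives (2.1) with constant $2K\le c$. $\square$

*Remark 3.7.* These cycles also occur in [6, Algorithm 3.5], which has a strongly accretive forward term $F$. Take $\rho=1$, $A=I$, $\eta(x,y)=x-y$ and zero errors, and put $F=sI$ and $M'=(1-s)M-sI$. For small $s>0$, the mapping $M'$ is of contractive type, and
$$F+M'=(1-s)M,\qquad (I+M')^{-1}(I-F)=(I+M)^{-1}.$$
Condition [6, (3.7)] becomes $(1+c_qs^q-qs)^{1/q}<1-m$, which holds for small $s$ and then small $m$. Condition [6, (3.21)] holds with constant $1$. So the examples satisfy all the hypotheses of [6, Theorem 3.7] other than the numerical inequality (3.22).

## 4. Convergence and the Sharp Exponent

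This section shows that the first condition in (3.13) has the right order when $q<2$. Let $X$ satisfy (2.1), let $M$ be m-accretive, and let $(x_n)$ be generated by (1.1). Put
$$b=a-1,\qquad y_n=(I+\rho M)^{-1}(x_n),\qquad v_n=x_n-y_n,\qquad E(n,m)=\|x_n-x_m\|.$$
Then $v_n\in\rho M(y_n)$ and $x_{n+1}=y_n-bv_n=x_n-av_n$.

**Lemma 4.1.** *If $0\le b\le1$, then for all $n,m\ge0$,*
$$E(n+1,m+1)^q\le\Big(\frac{E(n+1,m)+E(n,m+1)}2\Big)^q+c_qb^q\|v_n-v_m\|^q.$$

*Proof.* We have
$$(x_{n+1}-x_m)+(x_n-x_{m+1})=2(y_n-y_m)+(1-b)(v_n-v_m).$$
By accretivity, the right side has norm at least $2\|y_n-y_m\|$. Now apply (2.1) to $x_{n+1}-x_{m+1}=(y_n-y_m)-b(v_n-v_m)$. The linear term is nonpositive, again by accretivity. $\square$

**Theorem 4.2.** *Let $1<q\le2$, let $X$ satisfy (2.1), and let $M$ be m-accretive with $M^{-1}$ $(u,t_0)$-Lipschitz continuous at $0$. Put $\kappa=u/\rho$ and $L=\lceil4\kappa\rceil+5$. Suppose that $a\ge1$ and*
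$$2^qc_q(a-1)^q\sum_{k=1}^Lk^{1-q}\le\frac18. \tag{4.1}$$
*If $\|x_0-x^*\|\le\rho t_0/32$, which is no restriction when $t_0=\infty$, then*
$$\|x_n-x^*\|\le8(\kappa+1)\,\vartheta^n\|x_0-x^*\|,\qquad \vartheta=1-\frac1{5L^2}.$$

*Proof.* Put $e=c_q(2b)^q$. By (4.1), $b\le1/4$. Define $f(0)=0$, $f(1)=1$ and
$$\frac{f(k+1)+f(k-1)}2=f(k)-ek^{1-q}-\frac k{4L^2},\qquad1\le k<L.$$
By (4.1), all increments of $f$ lie in $[1/2,1]$, so $k/2\le f(k)\le k$. Denote the left side by $\bar f(k)$; it is at least $k/2$. Concavity of the $q$th root and the inequality $2^{q-1}\le q$ give
$$(\bar f(k)^q+e)^{1/q}\le\bar f(k)+ek^{1-q}=f(k)-\frac k{4L^2}<\vartheta f(k). \tag{4.2}$$

Let $T\ge1$ be such that $\|v_n\|\le\rho t_0$ for all $n<T$. This holds for $T=1$, since $\|v_0\|\le2\|x_0-x^*\|$. Set
$$K=\max\Big\{\frac{E(n,m)}{\vartheta^mf(n-m)}:\ 0\le m<n\le T,\ n-m\le L\Big\}.$$
For $n<T$ we then have
$$\|v_n\|\le K\vartheta^n,\qquad\max\{\|x_n-x^*\|,\|x_{n+1}-x^*\|\}\le(\kappa+1)\|v_n\|. \tag{4.3}$$

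We claim that $K\le4\|v_0\|$. We may assume $K>0$. Suppose that the maximum is attained at a pair with $m\ge1$, and put $k=n-m$. If $k=L$, then (4.3) gives
$$E(n,m)\le2(\kappa+1)K\vartheta^m<K\vartheta^mf(L).$$
If $k<L$, then Lemma 4.1 at $(n-1,m-1)$ and (4.2) give
$$E(n,m)\le K\vartheta^{m-1}(\bar f(k)^q+e)^{1/q}<K\vartheta^mf(k).$$
Both cases are impossible, so $K=E(k,0)/f(k)$ for some $k\le T$. The resolvent is nonexpansive, and therefore, for $n<T$,
$$E(n+1,0)\le\|y_n-y_0\|+b\|v_n\|+\|v_0\|\le E(n,0)+bK+\|v_0\|.$$
Summing gives $K\le2(bK+\|v_0\|)$, which proves the claim.

The identity minus the resolvent is $2$-Lipschitz. Hence
$$\|v_T\|\le(1+2a)\|v_{T-1}\|\le16\|v_0\|\le\rho t_0.$$
By induction the argument applies to every $T$, and (4.3) gives the conclusion. $\square$

**Corollary 4.3.** *Let $1<q<2$, $c\ge200$, $\kappa\ge2$ and $1\le a\le2$. Consider m-accretive mappings whose inverses are $(\kappa\rho,\infty)$-Lipschitz continuous at $0$.*

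(i) *If $c(a-1)^q\kappa^{2-q}\le(2-q)/224$, then (1.1) converges R-linearly for every such mapping and every starting point, in every space with $c_q\le c$.*

(ii) *If $c(a-1)^q\kappa^{2-q}\ge10^{13}$ and $\kappa$ exceeds a bound depending only on $q$ and $c$, then in the space of Theorem 3.6 some such mapping produces arbitrarily small cycles.*

*Proof.* For (i), note that $L\le7\kappa$, so the sum in (4.1) is at most $7\kappa^{2-q}/(2-q)$. For (ii), the first condition in (3.13) implies the second once $\kappa^{2q-2}\ge10^{13(q-1)}c$. $\square$

Thus the worst-case threshold for $a-1$ has order $c_q^{-1/q}\kappa^{1-2/q}$. For iteration (1.1), Theorem 4.2 also removes the bound on $\kappa$ that [6] imposes at $a=1$. The order $\kappa^{-2}$ of $1-\vartheta$ cannot be improved, even in the Euclidean plane [3, 4].

*Remark 4.4.* For $q=2$ and $\kappa\ge2$, Theorem 4.2 applies when $c_2(a-1)^2\log\kappa\le1/224$, whereas Theorem 3.6 gives cycles for large $\kappa$ when $c_2(a-1)^2\ge10^{13}$. We have not decided whether the logarithm is necessary, or whether $\Phi$ can be bounded in Theorem 3.5.
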